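# The Price of the Right Layers: Tight Label Complexity for Efficient Semi-Supervised Learning on Multilayer Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised learning on a multilayer graph requires deciding which layers to trust. Venturini, Cristofari, Rinaldi and Tudisco proposed to let the known labels decide, by fitting an entrywise generalized mean of the layers. We determine how many labels this task requires, with no generative model for the graph. Suppose that some mean of $K$ layers on $N$ nodes has the two classes as its connected components. With unlimited time, $O(K)$ random labels suffice. In polynomial time, the answer depends on the sign of the exponent of the mean. For positive exponents, $K^{1/3}N^{2/3}$ labels are necessary and sufficient, up to logarithmic factors. For nonpositive exponents, a label cannot be predicted better than by chance even when all the others are known. Both lower bounds assume the subexponential hardness of learning with errors. We also give a polynomial-time algorithm that learns layer weights on any weighted multiplex with any labeling, and prove an oracle inequality against all means with positive exponent.

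## I. Introduction

Graph-based semi-supervised learning extends a few known labels to all the nodes of a graph. It relies on the graph agreeing with the classes. When the agreement is perfect, so that the classes are the connected components, Laplacian regularization [2] needs only one label per class.

Many datasets come with several graphs on the same nodes, recording different kinds of interaction or similarity. Some of these layers are informative, some are useful only together, and some are misleading. The labels must then serve both to choose the graph and to classify its nodes.

Venturini et al. [1] address both tasks by combining the layers through a generalized mean, with exponent $\alpha$ and weights $\boldsymbol\beta$ fitted on held-out labels. They prove that their Frank–Wolfe scheme approaches stationarity, and observe that it often finds the relevant layers. This leaves the underlying question open: if a good aggregation exists, how many labels does an efficient algorithm need in order to exploit it?

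In this work we answer that question in the worst case. Table I shows the result when a perfect aggregation exists. Statistically, not knowing the layers costs a number of labels independent of $N$. Computationally, it costs a power of $N$, which jumps from $2/3$ to $1$ at the geometric mean.

**Table I.** Labels needed for 99% accuracy with two classes, when some generalized mean separates them. The lower bounds use Assumption V.1.

| | $\alpha>0$ (arithmetic, maximum) | $\alpha\le0$ (geometric, harmonic, minimum) |
|---|---|---|
| $\boldsymbol\beta$ known | one per class | one per class |
| $\boldsymbol\beta$ unknown, unlimited time | $O(K)$ | $O(K)$ |
| $\boldsymbol\beta$ unknown, polynomial time | $\widetilde\Theta(K^{1/3}N^{2/3})$ | $N-1$ do not suffice |

For $\alpha>0$ we prove two further positive results. The exponent $2/3$ remains achievable when the best aggregation is imperfect (Theorem IV.1). Moreover, $O(K\log N)$ labels suffice for a perfect aggregation if the learner may choose which nodes to label.

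## II. Related Work on Learning from Multiple Graphs

Linear combinations of graphs are learned in [3–5], and multiplicative updates are used to aggregate graphs in [6]. Guarantees on classification accuracy mostly concern multilayer stochastic block models. Mercado et al. [7] analyze matrix power means in expectation. Lei et al. [8] find a low-degree computational barrier caused by unknown layer types, and Gong et al. [9] obtain sharp thresholds for a bounded number of layers. Our results allow arbitrary layers.

The closest model-free work is by Balcan and Sharma [10], who learn graph parameters from many problem instances. Their online results treat a constant number of parameters. Balcan et al. [11] give sample complexity bounds for combinations of several metrics. We consider a single instance and require time polynomial in the number of layers. We know of no earlier matching bounds for this setting.

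For one known graph, Herbster et al. [12] predict along a depth-first ordering of a spanning tree. Cesa-Bianchi et al. [13] show that the expected cutsize of a random spanning tree governs the optimal number of online mistakes. We use both ideas. Our weight updates resemble demotion in Winnow [14] and price adjustment under gross substitutes [15]. Finding cut edges by bisection is standard in active learning [16].

Cryptographic hardness of learning goes back to work such as [17], and computational increases in sample complexity to [18]. Theorem V.3 is close in spirit to the hardness of learning decision trees and DNF formulas, which Vardi [19] derives from subexponential learning with errors. The proof of Theorem V.2 uses key-dependent encryption [20], its amplification by randomized encodings [21], and the constructions of Barrington [22] and Kilian [23]. It treats a revealed label as a probe into a circuit, as in [24]. Its new ingredient is a way to tolerate polynomially many probes by hiding the position of each class boundary.

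## III. Labels Needed to Learn the Layers

### Problem Set-up

A multiplex consists of $K$ graphs $G^{(1)},\dots,G^{(K)}$ on $V=\{1,\dots,N\}$, with symmetric adjacency matrices $A^{(k)}$ having rational entries in $[0,1]$. Node $i$ has a label $y_i$, and there are $r$ nonempty classes. An edge $ij$ is *crossing* if $y_i\ne y_j$.

Each node belongs to the labeled set $S$ independently with probability $\rho=m/N$, where $1\le m<N$. A learner, possibly randomized, receives the layers, $r$, $m$, $S$ and the labels on $S$. It outputs predictions $\hat y$, with error
$$
\mathrm{err}=\frac1N\sum_{i\in V}\Pr(\hat y_i\ne y_i\mid i\notin S).
$$

### Generalized Means and Separability

For $\boldsymbol\beta\ge0$ with $\sum_k\beta_k=1$, the aggregation of [1] is
$$
A(\alpha,\boldsymbol\beta)_{ij}=\Big(\sum_{k:\,\beta_k>0}\beta_k\,(A^{(k)}_{ij})^\alpha\Big)^{1/\alpha}.
$$
Zero entries and the exponents $0,\pm\infty$ are handled by limits. Call layer $k$ *selected* if $\beta_k>0$. The edge set of $A(\alpha,\boldsymbol\beta)$ is the union of the selected layers when $\alpha>0$, and their intersection when $\alpha\le0$.

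A labeled multiplex is **$\alpha$-separable** if, for some $\boldsymbol\beta$, the connected components of $A(\alpha,\boldsymbol\beta)$ are exactly the classes.

This is the most favorable case for the model of [1]. Its scores are $(I+\lambda L)^{-1}Y$, where $L$ is the aggregated Laplacian and $Y$ encodes the training labels. For every $\lambda>0$, the inverse is block diagonal with one positive block per component. Hence, once each class has a training label, the right $\boldsymbol\beta$ classifies every node correctly and has zero multiclass validation loss.

### Upper Bounds

Our learners split the labels as follows. Put $p=\rho/2$. Place each node of $S$ in both $S_1$ and $S_2$ with probability $p^2/\rho$, in $S_1$ alone with probability $p(1-p)/\rho$, and in $S_2$ alone with that same probability. Then $S_1$ and $S_2$ are independent samples of rate $p$.

For a graph $H$ on $V$, let $\mathrm{comp}(H)$ count its components and $\mathrm{cut}(H)$ its crossing edges. Take a spanning forest of $H$, list each tree in depth-first preorder, and join consecutive nodes of each list. Call the resulting union of paths $P(H)$.

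To *predict along $H$*, concatenate these paths and give each node the label of the last node of $S_2$ at or before it. If there is none, predict arbitrarily.

**Lemma III.1.** *The graph $P(H)$ has the same components as $H$, and $\mathrm{cut}(P(H))\le2\,\mathrm{cut}(H)$. If $H$ is computed using only the labels in $S_1$, predicting along $H$ gives*
$$
\mathrm{err}\le\frac8m\,\mathbb E\min\{N,\ \mathrm{comp}(H)+2\,\mathrm{cut}(H)\}.
$$

**Theorem III.2.** *Let the multiplex be $\alpha$-separable, with $\alpha$ given.*

*(a) An exhaustive search achieves $\mathrm{err}\le 8(K+r\ln r+1)/m$.*

*(b) If $\alpha>0$, a polynomial-time learner achieves*
$$
\mathrm{err}\le\frac{8r}{m}+\frac{64KN^2}{m^3}.
$$

*(c) If $\alpha>0$, all labels can be recovered in polynomial time from one label per class and $K\lceil\log_2N\rceil$ adaptively chosen labels.*

Appendix A contains both proofs. The exponent in (b) has a simple source. An edge is seen to be crossing only when both ends are labeled, so a wrong layer can hide about $(N/m)^2$ crossing edges. Each of them can mislead about $N/m$ nodes. Section V shows that no efficient method does substantially better.

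## IV. Learning Layer Weights without Separability

We now allow any multiplex and any labeling. For a weight matrix $W$ with Laplacian $L(W)$, define
$$
R_{ij}(W)=(\mathbf e_i-\mathbf e_j)^\top(I+L(W))^{-1}(\mathbf e_i-\mathbf e_j),
$$
$$
\Phi(W)=\mathrm{Tr}\,(I+L(W))^{-1}+\sum_{i<j:\ y_i\ne y_j}W_{ij}R_{ij}(W).
$$
The first term is the effective dimension of the Laplacian smoother, and is at least one. The second is a regularized form of the resistance-weighted cutsize of [13].

To interpret $\Phi$, add a root joined to every node with weight one. Draw a spanning tree with probability proportional to the product of its edge weights, and delete the root. By Kirchhoff's formula, the resulting *random forest* $F$ satisfies $\mathbb E[\mathrm{comp}(F)+\mathrm{cut}(F)]=\Phi(W)$. By Lemma III.1, a learner who is told $W$ therefore has error at most $16\Phi(W)/m$. We compete with this bound for the best $W=\lambda A(\alpha,\boldsymbol\beta)$.

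For positive weights $\boldsymbol\gamma$, let $W(\boldsymbol\gamma)=\sum_k\gamma_kA^{(k)}$. When drawing its random forest, we keep the edges of different layers as parallel edges, so that each forest edge belongs to one layer. The only input parameter is an upper bound $\Lambda\ge1$ on $\lambda$.

> **Algorithm 1: Layer demotion**
>
> 1. Set $J=\lceil\log_2(N^2\Lambda)\rceil$ and $\boldsymbol\gamma=(2^J,\dots,2^J)$.
> 2. Draw a random forest $F$ of $W(\boldsymbol\gamma)$. Let $F_k$ consist of its edges from layer $k$, and set $P_k=P(F_k)$.
> 3. Let $O_k$ count the crossing edges of $P_k$ with both ends in $S_1$.
> 4. Record $H=\bigcup_kP_k$ with the score $\mathrm{comp}(F)+p^{-2}\sum_kO_k$.
> 5. Choose $k$ maximizing $O_k$. If $\gamma_k>2^{-J}$, halve $\gamma_k$ and return to line 2.
> 6. Predict along the recorded $H$ with the smallest score.

### A. Error Analysis

**Theorem IV.1.** *Put $\ell=K\ln(2J+1)+\ln(6KN)$. There is an absolute constant $C$ such that, for every multiplex and labeling, every $\alpha\in(0,\infty]$, every $\boldsymbol\beta$ and every $\lambda\in(0,\Lambda]$, Algorithm 1 satisfies*
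$$
\mathrm{err}\le C\left(K^{\max\{1,1/\alpha\}}\,\frac{\Phi(\lambda A(\alpha,\boldsymbol\beta))}{m}+\frac{K\ell N^2}{m^3}\right).
$$

The proof, in Appendix B, uses monotonicity in place of convexity. Raising the weights of the other layers can only lower the expected number of crossing edges that a given layer contributes to the forest. So, when the algorithm is first about to push a layer below its ideal weight, that layer contributes few crossing edges. Since it has the largest observed count, every other layer contributes few as well.

The algorithm uses only linear combinations, yet competes with every positive exponent and with every single layer. For fixed $\alpha>0$ and polynomial $\Lambda$, if $K$ and $\Phi$ are $N^{o(1)}$, then $N^{2/3+o(1)}$ labels give vanishing error.

This includes unweighted separable multiplexes with $\alpha>0$. Take $\alpha=1$, uniform weights on the selected layers, and $\lambda=KN^3$. The nonzero Laplacian eigenvalues of an unweighted graph are at least $N^{-2}$, so $\Phi\le r+1$.

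### B. Implementation Details

Algorithm 1 stops within $2KJ+1$ rounds. A random spanning tree can be drawn by deciding its edges one at a time, computing each conditional probability from a Laplacian system. The running time is thus polynomial in the input size and $\log\Lambda$.

## V. Hardness Results

We use the learning with errors (LWE) assumption [25], with binary secrets and subexponential security.

**Assumption V.1.** There are a modulus $q=q(\kappa)\le\kappa^{O(1)}$ divisible by $120$, and a distribution $\chi$ on integers of absolute value less than $q/240$, with the following property. Let $z$ be uniform in $\{0,1\}^\kappa$. Circuits of size $2^{\kappa^{2/3}}$ have advantage $o(1)$ in distinguishing independent samples
$$
(a,\ \langle a,z\rangle+\xi),\qquad a\text{ uniform in }\mathbb Z_q^\kappa,\quad \xi\sim\chi,
$$
from independent uniform elements of $\mathbb Z_q^{\kappa+1}$.

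The usual choice of $\chi$ is a truncated discrete Gaussian. Binary secrets are as hard as uniform ones, up to a logarithmic factor in the dimension and a polynomial factor in the noise [26].

### A. Positive Exponents

**Theorem V.2.** *Under Assumption V.1, there is a constant $C_0$ with the following property. Let $(\log_2N)^2\le K\le N$ and*
$$
m\le \frac{K^{1/3}N^{2/3}}{(\log_2 N)^{C_0}}.
$$
*There is a distribution on unweighted two-class multiplexes with $N$ nodes and $K$ layers, all $\alpha$-separable for every $\alpha>0$, on which every polynomial-time learner has expected error at least $1/2-o(1)$.*

This matches Theorem III.2(b) in both $K$ and $N$. The learner is not required to output an aggregation. In particular, the theorem covers the scheme of [1] with any polynomial budget of iterations and restarts.

The proof is in Appendix C. The selected layers encode a secret key, and small subgraphs decrypt messages with it. The difficulty is that labels inside these subgraphs depend on the key, and many such labels are revealed. We place each class boundary at a random point of a long chain. A revealed label then depends on the key only through a shift of that point by one position, and these shifts are statistically negligible.

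### B. Nonpositive Exponents

**Theorem V.3.** *Under Assumption V.1, there is a distribution on unweighted two-class multiplexes with $K=N^{o(1)}$ layers, all $\alpha$-separable for every $\alpha\le0$, on which every polynomial-time learner has expected error at least $1/2-o(1)$, for every $m<N$. This remains true for predicting one uniformly chosen node from all the other labels.*

Appendix D contains the proof. It also shows that the factor $K^{1/\alpha}$ in Theorem IV.1 cannot be replaced by a polynomial in $K$ independent of $\alpha$.

## VI. Conclusion

We determined, under LWE and up to logarithmic factors, how many labels an efficient learner needs to exploit an unknown generalized mean that separates the classes. The answer is $K^{1/3}N^{2/3}$ for positive exponents, while for nonpositive exponents no amount of labeling helps. Layer demotion attains the same power of $N$ without separability.

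The lower bounds are worst-case statements and do not conflict with good performance on natural data. They show that a guarantee with fewer random labels must use more than the existence of a good aggregation. The optimal dependence on $K$ in Theorem IV.1 remains open.

## References

1. S. Venturini, A. Cristofari, F. Rinaldi, F. Tudisco. Learning the right layers: a data-driven layer-aggregation strategy for semi-supervised learning on multilayer graphs. arXiv:2306.00152.
2. D. Zhou, O. Bousquet, T. Lal, J. Weston, B. Schölkopf. Learning with local and global consistency. NeurIPS 2003.
3. K. Tsuda, H. Shin, B. Schölkopf. Fast protein classification with multiple networks. Bioinformatics, 2005.
4. A. Argyriou, M. Herbster, M. Pontil. Combining graph Laplacians for semi-supervised learning. NeurIPS 2005.
5. M. Karasuyama, H. Mamitsuka. Multiple graph label propagation by sparse integration. IEEE TNNLS, 2013.
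6. R. Caceres, K. Carter, J. Kun. A boosting approach to learning graph representations. arXiv:1401.3258.
7. P. Mercado, F. Tudisco, M. Hein. Generalized matrix means for semi-supervised learning with multilayer graphs. arXiv:1910.13951.
8. J. Lei, A. R. Zhang, Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.
9. S. Gong, D. Huang, Z. Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.
10. M.-F. Balcan, D. Sharma. Data driven semi-supervised learning. arXiv:2103.10547.
11. M.-F. Balcan, A. T. Nguyen, D. Sharma. Algorithm configuration for structured Pfaffian settings. arXiv:2409.04367.
12. M. Herbster, G. Lever, M. Pontil. Online prediction on large diameter graphs. NeurIPS 2008.
13. N. Cesa-Bianchi, C. Gentile, F. Vitale, G. Zappella. Random spanning trees and the prediction of weighted graphs. arXiv:1212.5637.
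14. N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
15. A. Kelso, V. Crawford. Job matching, coalition formation, and gross substitutes. Econometrica, 1982.
16. G. Dasarathy, R. Nowak, X. Zhu. $S^2$: an efficient graph based active learning algorithm with application to nonparametric classification. COLT 2015.
17. M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. J. ACM, 1994.
18. S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. SIAM J. Comput., 1999.
19. G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.
20. B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO 2009.
21. B. Applebaum. Key-dependent message security: generic amplification and completeness. EUROCRYPT 2011.
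22. D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. JCSS, 1989.
23. J. Kilian. Founding cryptography on oblivious transfer. STOC 1988.
24. Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. CRYPTO 2003.
25. O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.
26. Z. Brakerski, A. Langlois, C. Peikert, O. Regev, D. Stehlé. Classical hardness of learning with errors. STOC 2013.
27. R. Lyons, Y. Peres. *Probability on Trees and Networks*, Chapter 4. Cambridge University Press, 2016.

## Appendix A: Proofs of Lemma III.1 and Theorem III.2

Suppose a learner sees labels only through $S_1,S_2$. Conditioning on $i\notin S$ then has the same effect as conditioning on $i\notin S_1\cup S_2$, an event of probability at least $1/4$. Hence
$$
\mathrm{err}\le\frac4N\,\mathbb E\,\#\{i:\hat y_i\ne y_i\}.\tag{A1}
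$$

**Lemma III.1.** The components agree by construction. A depth-first tour traverses each forest edge twice. The stretch of the tour between consecutive first visits contains a crossing edge whenever those two nodes have different labels. This proves the cut bound, which is due to [12].

The concatenated order thus has at most $\min\{N,\mathrm{comp}(H)+2\,\mathrm{cut}(H)\}$ runs of equal labels, and it is independent of $S_2$. The $j$th node of a run is misclassified only if $S_2$ misses the first $j$ nodes of that run. Each run therefore contributes at most $\sum_{j\ge1}(1-p)^j\le1/p$ expected mistakes. Apply (A1) with $pN=m/2$. ∎

**Theorem III.2(a).** Consider each set of layers whose union (if $\alpha>0$) or intersection (if $\alpha\le0$) has $r$ components, together with each bijection from components to classes. This gives at most $2^Kr!$ labelings, including $y$. Output one that agrees with the labels on $S_1$.

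The probability of at least $x$ mistakes is at most $2^Kr!\,e^{-px}$. Integrating, the expected number of mistakes is at most $(\ln(2^Kr!)+1)/p$. Apply (A1).

**(b).** Discard layer $k$ if $P(G^{(k)})$ has a crossing edge with both ends in $S_1$. Let $H$ be the union of the remaining graphs $P(G^{(k)})$. Selected layers have monochromatic components and are never discarded, so $\mathrm{comp}(H)\le r$.

If $P(G^{(k)})$ has $D$ crossing edges, at least $D/2$ of them form a matching. Its expected contribution to $\mathrm{cut}(H)$ is therefore at most $De^{-p^2D/2}\le p^{-2}$. Thus $\mathbb E\,\mathrm{cut}(H)\le4KN^2/m^2$, and Lemma III.1 gives the claim.

**(c).** While the union of the remaining layers contains a path between two of the $r$ initially labeled nodes, bisect that path. At most $\lceil\log_2N\rceil$ queries locate a crossing edge. Discard the layers containing it, none of which is selected. This happens at most $K$ times. At the end each class is connected and no two classes are joined. ∎

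## Appendix B: Proof of Theorem IV.1

Fix $\alpha,\boldsymbol\beta,\lambda$. Put $W^*=\lambda A(\alpha,\boldsymbol\beta)$, $\Phi=\Phi(W^*)$ and $c_\alpha=K^{\max\{0,1/\alpha-1\}}$. If $c_\alpha>N$ the bound is trivial, so assume $c_\alpha\le N$.

We use two facts about weighted random spanning trees [27]. An edge is present with probability equal to its weight times its effective resistance. Also, a set of edges is present with probability at most the product of these marginals, by the transfer-current theorem and Hadamard's inequality.

**Step 1: comparison weights.** Set $\gamma_k^*=c_\alpha\lambda\beta_k^{1/\alpha}$, with $\gamma_k^*=0$ if $\beta_k=0$. Then $\gamma_k^*\le2^J$. The inequalities $\|x\|_\infty\le\|x\|_\alpha\le c_\alpha\|x\|_1$ on $\mathbb R^K$ give, entrywise,
$$
W(\boldsymbol\gamma^*)\ge W^*,\qquad \gamma_k^*A^{(k)}\le c_\alpha W^*.
$$
For the random forest of $W(\boldsymbol\gamma)$, put $X_0=\mathrm{comp}(F)$ and $X_k=\mathrm{cut}(F_k)$. Note that $X_0$ counts the tree edges at the root. The Laplacian grounded at the root is $I+L(W(\boldsymbol\gamma))$, so the means are
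$$
\phi_0=\mathrm{Tr}\,(I+L(W(\boldsymbol\gamma)))^{-1},\qquad
\phi_k=\sum_{i<j:\ y_i\ne y_j}\gamma_kA^{(k)}_{ij}R_{ij}(W(\boldsymbol\gamma)).
$$
Suppose $\boldsymbol\gamma\ge\boldsymbol\gamma^*$. Then $(I+L(W(\boldsymbol\gamma)))^{-1}\preceq(I+L(W^*))^{-1}$, and consequently
$$
\phi_0\le\Phi,\qquad \phi_k\le2c_\alpha\Phi\quad\text{if }\gamma_k<2\gamma_k^*\text{ or }\gamma_k=2^{-J}.\tag{B1}
$$
In the case $\gamma_k=2^{-J}$, we used $R_{ij}\le2$ and $2^{-J}\le N^{-2}$, which give $\phi_k\le1$.

**Step 2: concentration.** The algorithm never repeats a weight vector. We may therefore draw in advance one forest for each of the $(2J+1)^K$ possible vectors, independently of $S_1,S_2$.

Let $X$ be a sum of indicators with mean $\mu$, satisfying the product bound above. Expanding the product gives $\mathbb Ee^X\le e^{(e-1)\mu}$, so $\Pr(X>2\mu+\ell)\le e^{-\ell}$. If $X$ is binomial, then also $\mathbb Ee^{-X}\le e^{-\mu/2}$, so $\Pr(X<\mu/2-\ell)\le e^{-\ell}$.

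Put $D_k=\mathrm{cut}(P_k)\le2X_k$, and split $P_k$ into two matchings. Given the forest, $O_k$ is a sum of two binomial variables whose means add up to $p^2D_k$. Take a union bound over $5K+1$ events per weight vector. With probability at least $1-1/N$, all weight vectors satisfy
$$
X_k\le2\phi_k+\ell\quad(0\le k\le K),\qquad
\tfrac12p^2D_k-2\ell\le O_k\le2p^2D_k+2\ell\quad(1\le k\le K).\tag{B2}
$$

**Step 3: a round with a small score.** Assume (B2). Consider the first round in which the chosen layer $k$ has $\gamma_k<2\gamma_k^*$ or $\gamma_k=2^{-J}$. It exists, since the last round qualifies. Every earlier halving preserved $\boldsymbol\gamma\ge\boldsymbol\gamma^*$, so (B1) applies. Since $p\le1/2$,
$$
\max_jO_j=O_k\le4p^2(2\phi_k+\ell)+2\ell\le16p^2c_\alpha\Phi+3\ell.
$$
Also $X_0\le2\Phi+\ell$. The score of this round is thus at most $18Kc_\alpha\Phi+4K\ell/p^2$.

**Step 4: prediction.** In every round, $H$ has the same components as $F$, and (B2) gives
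$$
\mathrm{comp}(H)+2\,\mathrm{cut}(H)\le X_0+2\sum_kD_k\le4\cdot\text{score}+8K\ell/p^2.
$$
For the round with the smallest score, this is at most $72Kc_\alpha\Phi+24K\ell/p^2$. Failure of (B2) adds at most one to the expectation in Lemma III.1. That lemma proves the theorem with $C=768$. ∎

## Appendix C: Proof of Theorem V.2

Put $d=\lceil(\log_2N)^{0.9}\rceil$ and $\kappa=d^2$. For large $N$, any procedure running in time polynomial in $N$ has circuits of size at most $2^{\kappa^{2/3}}$, so its distinguishing advantage is $o(1)$. Such a procedure may use random coins, which can be fixed afterwards. It may also sample $\chi$, which has fewer than $q$ atoms, to negligible error.

### Step 1: encrypting functions of the secret

Put $\Delta=q/120$, and identify $\mathbb Z_{120}$ with the permutation group $\mathrm{Sym}(5)$ as a set. An *encryption* of $\mu$ is a pair $(a,b)=(a,\langle a,z\rangle+\xi+\Delta\mu)$, with fresh $a$ and $\xi$. Let $\mathrm{dec}(x)$ be the $\mu$ for which $\Delta\mu$ is nearest to $x$ modulo $q$, with ties broken in a fixed way. Then $\mathrm{dec}(b-\langle a,z\rangle)=\mu$ always.

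From an LWE sample $(a,b)$, an index $i$ and messages $\mu_0,\mu_1$, form
$$
\big(a-\Delta(\mu_1-\mu_0)\mathbf e_i,\ \ b+\Delta\mu_0\big).\tag{C1}
$$
This is a fresh encryption of $\mu_{z_i}$, as in [20]. If $(a,b)$ is uniform instead, then (C1) is uniform and independent of $i,\mu_0,\mu_1$.

A *modular test* is a function $z\mapsto\mathbf 1[\langle a,z\rangle\bmod q\in Q]$, where $Q\subseteq\mathbb Z_q$. Let $\mathcal F$ be the class of Boolean combinations of two modular tests. Its members have fan-in-two circuits of depth $O(\log\kappa)$. Indeed, adding $\kappa$ integers of $O(\log\kappa)$ bits takes that depth, and so does any function of the $O(\log\kappa)$ bits of the sum.

Fix a 5-cycle $\sigma$. Barrington's theorem [22] converts a circuit of depth $D$ for $f$ into an identity
$$
g_{1,z_{i_1}}g_{2,z_{i_2}}\cdots g_{T,z_{i_T}}=\sigma^{f(z)}\qquad\text{for all }z,
$$
with $g_{t,0},g_{t,1}\in\mathrm{Sym}(5)$ and $T\le4^D$, in time polynomial in $4^D$. Padding with identities, we fix a single length $T=\kappa^{O(1)}$ for all of $\mathcal F$.

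**Lemma C.1.** *Given $f\in\mathcal F$, permutations $\pi',\pi''$ and $T$ LWE samples, one can efficiently produce fresh encryptions of a uniformly random word of length $T$ with product $\pi'\sigma^{f(z)}\pi''$, without knowing $z$.*

*Proof.* Following [23], set $\omega_0=(\pi')^{-1}$ and $\omega_T=\pi''$, and draw $\omega_1,\dots,\omega_{T-1}$ independently and uniformly. The letters $\omega_{t-1}^{-1}g_{t,z_{i_t}}\omega_t$ have the required product. For each $z$, the first $T-1$ letters are independent and uniform. Each letter depends on a single bit of $z$, so (C1) encrypts it. ∎

### Step 2: switches

A *switch* in state $o\in\{0,1\}$ is built from a uniformly random word $\pi_1,\dots,\pi_{2T}$ with product $\sigma^o$, and fresh encryptions $(a_t,b_t)$ of its letters. State $0$ is *conducting* and state $1$ is *blocking*.

Its $s=240T\kappa q$ nodes are the tuples
$$
(t,i,g,c)\in[2T]\times[\kappa]\times\mathrm{Sym}(5)\times\mathbb Z_q.
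$$
These are the configurations of a program that decrypts the letters and multiplies them. The node $(1,1,\mathrm{id},0)$ is the *entry*. The switch also has an *exit*, which is a node outside it.

There are $2\kappa$ layers $(i,\zeta)$, with $\zeta\in\{0,1\}$, and the layers $(i,z_i)$ are selected. For each node $(t,i,g,c)$ and each $\zeta$, put $c'=c+a_{t,i}\zeta$ and $g'=g\cdot\mathrm{dec}(b_t-c')$. In layer $(i,\zeta)$, join this node to:

- $(t,i+1,g,c')$, if $i<\kappa$;
- $(t+1,1,g',0)$, if $i=\kappa$ and $t<2T$;
- the exit when $g'=\mathrm{id}$, and the entry otherwise, if $i=\kappa$ and $t=2T$.

The node set is fixed, and the edges depend only on the ciphertexts.

Each node has exactly one successor in the selected layers. Following successors from $w=(t,i,g,c)$ until the last rule applies produces the permutation
$$
g\cdot\mathrm{dec}\Big(b_t-c-\sum_{i'\ge i}a_{t,i'}z_{i'}\Big)\cdot\pi_{t+1}\cdots\pi_{2T}.\tag{C2}
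$$
Thus $w$ leads to the exit if (C2) is the identity, and to the entry otherwise. For the entry itself, (C2) equals $\sigma^o$. Call letters $1,\dots,T$ and $T+1,\dots,2T$ the two *halves*, and assign $w$ to the half containing $t$. Switches have three properties.

**(P1)** In the selected layers, a conducting switch together with its exit is connected. A blocking switch together with its exit has exactly two components, one containing the entry and one containing the exit. This follows from the description by successors.

**(P2)** Either half is uniformly distributed, whatever the state. Given that half, the other is uniform subject to a prescribed product. Hence we can draw and encrypt one half first, and later use Lemma C.1 to complete a correctly distributed switch in state $f(z)$, for any $f\in\mathcal F$.

**(P3)** The letters and ciphertexts of the half of $w$ determine a modular test $h_w$ such that, if the switch is blocking, $w$ lies in the component of the entry exactly when $h_w(z)=1$. To see this, consider the product $\pi_{t+1}\cdots\pi_{2T}$ in (C2). For $t>T$ it involves only the second half. For $t\le T$, in a blocking switch it equals $(\pi_1\cdots\pi_t)^{-1}\sigma$. In both cases, (C2) becomes a known function of one linear form in $z$.

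### Step 3: the hard distribution

Put
$$
\Gamma=\Big\lfloor\frac K{2\kappa}\Big\rfloor,\qquad B=\big\lceil(N/\Gamma)^{1/3}\big\rceil,\qquad M=\Big\lfloor\frac{N-2}{(\kappa+2)Bs}\Big\rfloor.
$$
For large $N$ we have $\Gamma\ge1$. The graph has two hubs $v_0,v_1$ and $M$ *units*. Each unit consists of:

- a *bag*, which is a path on $\kappa Bs$ nodes;
- two *chains* of $B$ switches, one for each hub.

In a chain, the first entry is joined to the hub, each exit is the next entry, and the last exit is a fixed node of the bag. The $o(N)$ leftover nodes are joined to $v_0$. Bag edges and edges at the hubs belong to every layer. Bags contain $(1-o(1))N$ nodes in total.

Since $M\le N/B\le\Gamma B^2$, we can divide the units into $\Gamma$ groups of at most $B^2$ units. Each group has its own independent uniform secret and its own $2\kappa$ layers. Any remaining layers are unselected.

For each unit $u$, independently draw a uniform bit $y_u$ and a uniform position $\tau_u\in[B]$. In the chain from $v_{1-y_u}$, called the *broken chain*, switch $\tau_u$ is blocking. All other switches of the unit are conducting.

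By (P1), the union of the selected layers has exactly two components, containing $v_0$ and $v_1$. These are classes $0$ and $1$, and the bag of $u$ has class $y_u$. The instance is therefore $\alpha$-separable for every $\alpha>0$.

We have $B\le2(4\kappa N/K)^{1/3}$ and $s=\kappa^{O(1)}$. For large enough $C_0$, the hypothesis on $m$ thus gives
$$
\eta:=\rho s\le\frac1{\kappa^2B}.\tag{C3}
$$

### Step 4: the distinguisher

We receive samples that are either uniform or LWE samples with an unknown secret $z$. Draw $S$, all the bits $y_u$, and a uniform bag node $v$. Generate the groups not containing $v$ as in Step 3, with secrets of our own.

For the group of $v$, use a new input sample for each ciphertext. Its unbroken chains have known letters, which (C1) encrypts with $\mu_0=\mu_1$. For the broken chain of each unit $u$ in this group, independently do the following.

1. Let $j_1<\dots<j_n$ be the positions of the switches meeting $S$. Let $w_i$ be the first node of $S$ in switch $j_i$, in a fixed order. In every switch, draw one half uniformly and encrypt it. Use the half of $w_i$ in switch $j_i$, and the first half elsewhere. By (P3), this determines the tests $h_i=h_{w_i}$. Set $j_0=0$, $j_{n+1}=B$ and $h_0=h_{n+1}=0$.
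2. Draw $\nu\in\{0,\dots,n\}$ with $\Pr(\nu=i)=(j_{i+1}-j_i)/B$.
3. For each $\epsilon,\epsilon'\in\{0,1\}$, draw an integer $\tau^{\epsilon,\epsilon'}$ uniformly from $(j_\nu-\epsilon,\ j_{\nu+1}-\epsilon']$, or set it to $1$ if this interval is empty. Define $\tau(z)=\tau^{h_\nu(z),h_{\nu+1}(z)}$.
4. For each $j\in[B]$, the function $z\mapsto\mathbf 1[\tau(z)=j]$ belongs to $\mathcal F$. Complete switch $j$ in this state, using (P2).
5. Report the label $1-y_u$ for the nodes of $S$ in switches $j_1,\dots,j_\nu$ of this chain. Report $y_u$ for all other nodes of $S$ in the unit.

All remaining nodes of $S$ receive their true labels, which are known. Run the learner, and accept if its prediction at $v$ equals the bit of the unit containing $v$. The whole procedure takes time polynomial in $N$.

### Step 5: uniform samples

Each ciphertext in the group of $v$ is a shift of a fresh uniform sample. These ciphertexts are therefore independent, uniform, and independent of the distinguisher's own random choices.

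By (C3), $S$ misses the unit of $v$ with probability at least $1-(\kappa+2)B\eta=1-o(1)$. On that event, the learner's entire input is independent of the bit of this unit. The acceptance probability is at most $1/2+o(1)$.

### Step 6: LWE samples

For one broken chain, put $x_i=j_i-h_i(z)$. Then
$$
0=x_0\le x_1\le\dots\le x_{n+1}=B.
$$
Define an *ideal* experiment that differs from Step 4 only in line 2, where it uses $\Pr(\nu=i)=(x_{i+1}-x_i)/B$.

*The ideal experiment reproduces the learning problem.* Given $\nu$, the position $\tau(z)$ is uniform on $(x_\nu,x_{\nu+1}]$. Hence it is uniform on $[B]$, independently of $z$, $S$, the bits, the halves drawn in line 1, and the other chains. By (P2), the multiplex, its classes and $S$ have exactly the joint law of the learning problem on the distribution of Step 3.

By (P1) and (P3), node $w_i$ has class $1-y_u$ exactly when $\tau(z)>j_i$, or $\tau(z)=j_i$ and $h_i(z)=1$. This says that $\tau(z)>x_i$, which is equivalent to $i\le\nu$. So the label reported for $w_i$ is correct.

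Conducting switches are monochromatic. All reported labels are therefore correct unless a blocking switch of the group contains two nodes of $S$. That event has probability at most $B^2\eta^2=o(1)$. Since $\rho=o(1)$ and bags contain almost all the nodes, the ideal experiment accepts with probability at least $1-\mathbb E\,\mathrm{err}-o(1)$.

*The two experiments are close.* Condition on $z$ and on everything drawn before line 2 in all chains. Write $\mathsf H^2(P,Q)=\sum_i(\sqrt{P_i}-\sqrt{Q_i})^2$. Total variation distance is at most $\mathsf H$, and $\mathsf H^2$ is subadditive over products.

The nonnegative integers $\delta_i=j_{i+1}-j_i$ and $\delta_i'=x_{i+1}-x_i$ differ by at most one, so $(\sqrt{\delta_i}-\sqrt{\delta'_i})^2\le2/(\delta_i+1)$. The two laws of $\nu$ coincide if $n=0$. Otherwise they satisfy
$$
\mathsf H^2\le\frac2B\sum_{i=0}^n\frac1{j_{i+1}-j_i+1}.
$$
The switches meet $S$ independently, each with probability at most $\eta$. Put $\mathcal L=1+\ln B$. The terms with $1\le i<n$ have expected sum at most
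$$
\sum_{1\le j<j'\le B}\frac{\eta^2}{j'-j+1}\le\eta^2B\mathcal L.
$$
The terms $i=0$ and $i=n$, counted only when $n\ge1$, each have expectation at most $\eta\mathcal L$. By (C3), one chain therefore contributes
$$
\mathbb E\,\mathsf H^2\le2\mathcal L\Big(\eta^2+\frac{2\eta}B\Big)\le\frac{6\mathcal L}{\kappa^2B^2}.
$$
The group has at most $B^2$ broken chains, and their indices $\nu$ are conditionally independent. After these indices are drawn, the two experiments proceed identically. By Jensen's inequality, their total variation distance is at most $\sqrt{6\mathcal L}/\kappa=o(1)$.

On LWE samples, the distinguisher thus accepts with probability at least $1-\mathbb E\,\mathrm{err}-o(1)$. Together with Step 5, Assumption V.1 forces $\mathbb E\,\mathrm{err}\ge1/2-o(1)$. ∎

## Appendix D: Proof of Theorem V.3

Keep $d$, $\kappa=d^2$ and the encryption of Appendix C. Split each vector $a$ of length $\kappa$ into $d$ blocks $a^{[1]},\dots,a^{[d]}$ of length $d$.

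The layers are the pairs $(i,\zeta)\in[d]\times\{0,1\}^d$, so $K=d2^d=N^{o(1)}$. For a uniform secret $z$, select the layers $(i,z^{[i]})$.

Create an *anchor* $(c,\epsilon)$ of class $\epsilon$ for each $c\in\mathbb Z_q^d$ and $\epsilon\in\{0,1\}$. There are $2q^d=N^{o(1)}$ anchors. Join the anchors of each class by a path present in every layer.

Every other node $u$ receives an independent uniform bit $y_u$ and an encryption $(a_u,b_u)$ of it. For each $c\in\mathbb Z_q^d$, create an edge from $u$ to the anchor
$$
\Big(c,\ \mathbf 1\big[\mathrm{dec}(b_u-c_1-\dots-c_d)=1\big]\Big).
$$
Put this edge in layer $(i,\zeta)$ exactly when $\langle a_u^{[i]},\zeta\rangle=c_i$.

Exactly one edge at $u$ lies in all the selected layers, namely the one with $c_i=\langle a_u^{[i]},z^{[i]}\rangle$ for all $i$. It ends at an anchor of class $y_u$. The instance is therefore $\alpha$-separable for every $\alpha\le0$.

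A distinguisher draws the bits itself, encrypts them by (C1), and builds the multiplex. It picks a uniform non-anchor node $v$ and reveals the labels on a set $S$, drawn conditionally on $v\notin S$ or taken equal to $V\setminus\{v\}$. It accepts if the learner predicts $y_v$.

On LWE samples, it accepts with probability at least $1-\mathbb E\,\mathrm{err}-o(1)$. On uniform samples, the learner's input is independent of $y_v$, so it accepts with probability at most $1/2$. Assumption V.1 gives the theorem. ∎

**Small positive exponents.** On the same instances, take uniform weights on the $d$ selected layers, $\lambda=N^3$ and $0<\alpha\le(\log_2N)^{-2}$. In $A(\alpha,\boldsymbol\beta)$, edges of the intersection have weight one, so the trace term of $\Phi(\lambda A(\alpha,\boldsymbol\beta))$ is at most $3$. Every crossing edge has weight at most $(1-1/d)^{1/\alpha}\le N^{-5}$ for large $N$, so the cut term is at most $1$. Hence $\Phi\le4$. A version of Theorem IV.1 with a fixed polynomial in $K$ in place of $K^{1/\alpha}$ would give vanishing error at $m=\lfloor N/2\rfloor$, contradicting Theorem V.3.
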